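# Necessary and sufficient conditions for stable strong duality in evenly convex optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

For feasible problems with proper evenly convex data, we show that stable strong duality for the perturbational, Fenchel and Lagrange duals is equivalent to the weak\* closedness of one set built from Fenchel conjugates. In the Lagrange case this answers a question of Fajardo and Vidal.

Our main result is a primal characterization. Consider a continuous cone-convex constraint map with values in $\mathbb R^m$, defined on an open convex subset of a Banach space that contains the domain of the objective. Assume that its implicit equalities are Gâteaux differentiable. Then a condition on feasible directions is necessary for stable strong Lagrange duality, whatever the closed convex cone. It is also sufficient if the feasible set meets the quasi-relative interior of that domain, and either the cone is amenable, or it is nice and the map is analytic along segments. This extends Pataki's characterization of well-behaved conic linear systems to nonlinear constraints, evenly convex objectives and Banach spaces.

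**Keywords:** Evenly convex function, stable strong duality, Lagrange and Fenchel dual problems, amenable cone.

**Mathematics Subject Classification (2010):** 52A20, 26B25, 90C25, 90C46.

## 1 Introduction

Let $X$ and $\Theta$ be separated locally convex spaces. A perturbation function $\Phi:X\times\Theta\to\overline{\mathbb R}$ attaches a dual problem to

$$(GP)\qquad \operatorname{Inf}\ F(x)\quad\text{s.t. } x\in X,\qquad\text{where } F=\Phi(\cdot,0).$$

*Strong duality* means that the two optimal values agree and the dual one is attained. It is *stable* if it persists whenever a continuous linear functional is added to $F$.

For convex lower semicontinuous (lsc) data, stable strong duality is characterized by closedness conditions [3, 4, 6, 7]. Without semicontinuity, the characterizations in [14, 17] are equalities of epigraphs involving $F^*$, the function which gives the perturbed primal values themselves.

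Fajardo and Vidal [10] studied evenly convex (e-convex) data by means of c-conjugation. They proved that an interiority condition (C1) and an e′-convexity condition (C2), both from [9], are each sufficient for stable strong duality. They characterized the Fenchel case under an additional hypothesis on e-affine minorants. For the Lagrange dual they gave a sufficient condition (C5) and left the characterization open. The later criteria for DC problems in [11, 12] again involve the conjugate of the whole primal objective.

The closest primal characterization known to us is due to Pataki [23, Theorem 1]. It concerns linear objectives and affine constraints over nice cones in finite dimensions. For finitely many convex inequalities, Wolkowicz [26] described when multipliers exist at a given minimizer. For differentiable ones, Li [18] related Abadie's condition to metric regularity. Stable strong duality also involves perturbed problems that have no minimizer.

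We obtain two kinds of results.

* For feasible problems with proper e-convex data, weak\* closedness of a single slice of the sets used in [10] is necessary and sufficient (Theorems 3.1, 4.1 and 5.1).
* For differentiable cone constraints in Banach spaces, under hypotheses (H1)–(H4) below, stable strong duality is equivalent to a primal condition (Theorem 6.1). For scalar and semidefinite constraints, the condition says that linearizing the part of the system which cannot be satisfied strictly does not enlarge the feasible set.

Section 2 collects the tools. Sections 3, 4 and 5 treat the general, Fenchel and Lagrange duals. Section 6 contains the primal characterization and examples on its hypotheses.

## 2 Preliminaries

Dual spaces carry the weak\* topology. We write $\delta_D$ for the indicator function of $D$, $\varphi^*$ for the Fenchel conjugate of $\varphi$, and $\overline\varphi$ for its lsc hull. A set is *e-convex* if it is an intersection of open half-spaces [15]. A function is e-convex if its epigraph is [25].

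Let $W=X^*\times X^*\times\mathbb R$. The c-conjugate [22] of a proper function $\varphi$ is given by (see [11, Section 2])

$$\varphi^c(x^*,y^*,\alpha)=\begin{cases}\varphi^*(x^*)&\text{if }\langle x,y^*\rangle<\alpha\text{ for all }x\in\operatorname{dom}\varphi,\\+\infty&\text{otherwise.}\end{cases}\tag{1}$$

A set $D\subset W\times\mathbb R$ is *e′-convex* if it is an intersection of sets of the form
$$\{(x^*,y^*,\alpha,r):\langle x,y^*\rangle<\alpha,\ \langle x,x^*\rangle-\beta\le r\},\qquad (x,\beta)\in X\times\mathbb R.$$
In that case its *slice* $\{(x^*,r):(x^*,0,1,r)\in D\}$ is closed.

The next lemma is the epigraphical form of a classical property of e-convex sets [15, 16].

**Lemma 2.1** *Let $\varphi$ be proper and e-convex. Then $\varphi$ has a continuous affine minorant. Moreover, if $\varphi(x)$ and $\overline\varphi(y)$ are finite, then*
$$\varphi((1-s)x+sy)\le(1-s)\varphi(x)+s\overline\varphi(y)\qquad(0\le s<1).\tag{2}$$

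**Proof.** Let $x\in\operatorname{dom}\varphi$. Some open half-space contains $\operatorname{epi}\varphi$ and misses $(x,\varphi(x)-1)$. It is not vertical, so its boundary is the graph of an affine minorant.

Any open half-space containing $\operatorname{epi}\varphi$ contains $(x,\varphi(x))$ and has $(y,\overline\varphi(y))$ in its closure. Hence it contains the half-open segment between these points, which gives (2). ■

For each dual scheme below, define its *dual set* $K\subset X^*\times\mathbb R$ as follows: $(x^*,r)\in K$ if the dual of the problem perturbed by $-x^*$ has a feasible point of value at least $-r$. The corresponding primal value is $-F^*(x^*)$. Thus weak duality reads $K\subset\operatorname{epi}F^*$, and

$$\text{stable strong duality holds}\iff K=\operatorname{epi}F^*.\tag{3}$$

As usual, strong duality holds trivially when the primal value is $-\infty$.

**Lemma 2.2** *Let $F$ be proper and convex, with a nonempty convex dual set $K\subset\operatorname{epi}F^*$. Put $p_K(x)=\sup_{(x^*,r)\in K}\{\langle x,x^*\rangle-r\}$. If $\overline F\le p_K$, then $\operatorname{cl}K=\operatorname{epi}F^*$. In particular, stable strong duality holds if and only if $K$ is closed.*

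**Proof.** The set $\operatorname{cl}K$ is the epigraph of a proper lsc convex function $k\ge F^*$, and $k^*=p_K$. By the Fenchel–Moreau theorem, $k=p_K^*\le(\overline F)^*=F^*$. Now apply (3). ■

The importance of commuting closures with sums in this reduction is known; compare [14, 17]. The point of the next three sections is that (2) makes this commutation automatic.

## 3 Stable strong duality

The dual of $(GP)$ perturbed by $x^*$ is, according to [10],

$$(GD_{x^*})\qquad\operatorname{Sup}\ -\Phi^c((-x^*,u^*),(0,v^*),\alpha)\quad\text{s.t. }u^*,v^*\in\Theta^*,\ \alpha>0.$$

By (1), nothing is lost by taking $v^*=0$. The dual set is therefore $K_\Phi=\operatorname{Pr}_{X^*\times\mathbb R}(\operatorname{epi}\Phi^*)$. Consider the condition

**(C6)** $K_\Phi$ is weak\* closed.

**Theorem 3.1** *Let $\Phi$ be proper and e-convex, with $\operatorname{dom}F\neq\emptyset$. Then stable strong duality holds if and only if (C6) holds.*

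**Proof.** By Lemma 2.1, $K_\Phi$ is nonempty and $p_{K_\Phi}=\Phi^{**}(\cdot,0)=\overline\Phi(\cdot,0)$. It is clearly convex. Fix $x_0\in\operatorname{dom}F$, and let $\overline\Phi(y,0)<+\infty$. By (2),
$$F((1-s)x_0+sy)\le(1-s)F(x_0)+s\overline\Phi(y,0)\qquad(0\le s<1).$$
Letting $s\uparrow1$ gives $\overline F(y)\le p_{K_\Phi}(y)$, and Lemma 2.2 applies. ■

Condition (C2) asks that $\operatorname{Pr}_{W\times\mathbb R}(\operatorname{epi}\Phi^c)$ be e′-convex. The slice of this set is $K_\Phi$. Hence (C2) implies (C6), and Theorem 3.1 contains [10, Proposition 3.1].

**Example 3.1** Even convexity cannot be replaced by convexity. Let $\Phi$ be the indicator of $(\mathbb R\times\,]0,+\infty[)\cup\{(0,0)\}$. Then $K_\Phi=\{0\}\times\mathbb R_+$ is closed, whereas $\operatorname{epi}F^*=\mathbb R\times\mathbb R_+$.

## 4 Fenchel Duality Problem

Consider the minimization of $f$ over $A$, so that $F=f+\delta_A$. The perturbed duals in [10] are

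$$(D_{F,x^*})\qquad\operatorname{Sup}\ \{-f^c(u^*-x^*,v^*,\alpha_1)-\delta_A^c(-u^*,-v^*,\alpha_2)\}\quad\text{s.t. }u^*,v^*\in X^*,\ \alpha_1+\alpha_2>0.$$

By (1), the dual set is $K_F=\operatorname{epi}f^*+\operatorname{epi}\delta_A^*$.

**Theorem 4.1** *Let $f$ be proper and e-convex, and let $A$ be an e-convex set meeting $\operatorname{dom}f$. Then stable strong Fenchel duality holds if and only if $K_F$ is weak\* closed.*

**Proof.** The set $K_F$ is nonempty and convex, and $p_{K_F}=\overline f+\delta_{\operatorname{cl}A}$. Let $x_0\in A\cap\operatorname{dom}f$ and $p_{K_F}(y)<+\infty$. Applying (2) to $f$ and $\delta_A$, we get
$$F((1-s)x_0+sy)\le(1-s)f(x_0)+s\,p_{K_F}(y)\qquad(0\le s<1).$$
Thus $\overline F\le p_{K_F}$, and Lemma 2.2 applies. ■

The characterization (C4) in [10] assumes $f+\delta_A=\sup\widetilde{\mathcal E}_{f,\delta_A}$ and that all perturbed values are finite. Neither assumption is needed here. Moreover, $K_F$ is the slice of $\operatorname{epi}f^c+\operatorname{epi}\delta_A^c$. So e′-convexity of this sum is sufficient on its own, and the other half of condition $(C_F)$ of [10] can be dropped.

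## 5 Lagrange Duality Problem

Let $T$ be any index set and $A=\{x:g_t(x)\le0,\ t\in T\}$. Again $F=f+\delta_A$. For $\lambda\in\mathbb R^{(T)}_+$, put $\lambda g=\sum_{t\in\operatorname{supp}\lambda}\lambda_tg_t$. The perturbed duals are

$$(D_{L,x^*})\qquad\operatorname{Sup}\ \inf_{x\in X}\{f(x)+\langle x,x^*\rangle+\lambda g(x)\}\quad\text{s.t. }\lambda\in\mathbb R^{(T)}_+,$$

and the dual set is $K_L=\bigcup_\lambda\operatorname{epi}(f+\lambda g)^*$.

**Theorem 5.1** *Let $f$ and all $g_t$ be proper and e-convex, with $A\cap\operatorname{dom}f\ne\emptyset$. Then stable strong Lagrange duality holds if and only if $K_L$ is weak\* closed.*

**Proof.** The set $K_L$ contains $\operatorname{epi}f^*\neq\emptyset$. It is convex because $\lambda\mapsto f+\lambda g$ preserves convex combinations. Furthermore,
$$p_{K_L}=\sup_\lambda(f+\lambda g)^{**}\ge\sup_\lambda\Big(\overline f+\sum_{t\in\operatorname{supp}\lambda}\lambda_t\overline{g_t}\Big).$$
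Suppose $p_{K_L}(y)<+\infty$. Then $\overline f(y)\le p_{K_L}(y)$, and $\overline{g_t}(y)\le0$ for every $t$. Take $x_0\in A\cap\operatorname{dom}f$ and $0\le s<1$. By (2), the point $y_s=(1-s)x_0+sy$ lies in $A$, and $f(y_s)\le(1-s)f(x_0)+s\,p_{K_L}(y)$. Hence $\overline F\le p_{K_L}$, and Lemma 2.2 applies. ■

This settles the problem left open in [10, Section 5].

**Remark 5.1** Condition (C5) asks that $\bigcup_\lambda\operatorname{epi}(f+\lambda g)^c$ be e′-convex, and $K_L$ is the slice of this union. Condition (C5) is much more restrictive than closedness: *for real-valued e-convex data it fails whenever $\emptyset\neq A\ne X$.* Indeed, by (1), every point of the union then has $y^*=0$. Its e′-convex hull is $\operatorname{epi}F^c$ by [10, Proposition 5.2], and this contains points with $y^*\neq0$ because $A$ lies in an open half-space.

## 6 Conic Lagrange Duality Problem

Let $C\subset\mathbb R^m$ be a closed convex cone. We write $\lambda w$ for the scalar product, $C^+$ for the dual cone and $\operatorname{ri}$ for the relative interior. Consider

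$$(P)\qquad\operatorname{Inf}\ f(x)\quad\text{s.t. }G(x)\in-C,$$

under the following standing assumption.

**(H1)** $X$ is a Banach space, $\Omega\subset X$ is open and convex, and $G:\Omega\to\mathbb R^m$ is continuous, with $\lambda G$ convex for every $\lambda\in C^+$. The function $f$ is proper and convex, has a continuous affine minorant, and satisfies $\operatorname{dom}f\subset\Omega$. The set $M=\{x\in\operatorname{dom}f:G(x)\in-C\}$ is nonempty.

By Lemma 2.1, the minorant exists whenever $f$ is proper and e-convex. Problem $(P)$ has the form of Section 5, with $T=C^+$ and $g_t=tG$ extended by $+\infty$ outside $\Omega$. Here $F=f+\delta_M$. Strong duality at $x^*$ means that some $\lambda\in C^+$ satisfies
$$f+x^*+\lambda G\ge\inf_M(f+x^*)\quad\text{on }\operatorname{dom}f.$$

Following Borwein and Wolkowicz [2], let $E$ be the smallest face of $C$ containing $-G(M)$. Put
$$Y=\operatorname{span}E,\qquad\Lambda=C^+\cap E^\perp,\qquad M^\circ=\{x\in M:-G(x)\in\operatorname{ri}E\}.$$
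The functions $\lambda G$ with $\lambda\in\Lambda$ vanish on $M$. We call them the *implicit equalities*. Only they are required to be smooth.

**(H2)** For each $\lambda\in\Lambda$, the function $\lambda G$ is Gâteaux differentiable at every point of $N=\Omega\cap\operatorname{cl}M$.

The constancy of gradients in the next lemma is an idea found in Mangasarian [21].

**Lemma 6.1** *Assume (H1) and (H2). Then $M^\circ\ne\emptyset$ and $-G(N)\subset E$. There is a unique continuous affine map $\ell:X\to\operatorname{span}\Lambda$ such that*
$$\lambda\ell(y)=(\lambda G)'(z;y-z)\qquad(\lambda\in\Lambda,\ z\in N,\ y\in X).\tag{4}$$
*Moreover, $\ell=0$ on $N$, and $\lambda\ell\le\lambda G$ on $\Omega$ for all $\lambda\in\Lambda$.*

**Proof.** Take $w=-\sum_i\theta_iG(x_i)$ in the relative interior of $\operatorname{conv}(-G(M))$, written as a convex combination with $x_i\in M$. Every face containing $w$ contains $-G(M)$, so $w\in\operatorname{ri}E$. The point $x_0=\sum_i\theta_ix_i$ belongs to $M$, and $-G(x_0)=w+c$ with $c\in C$. Since $w+c\in E$ and $E$ is a face, $c\in E$. Thus $x_0\in M^\circ$.

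As $E$ is closed, continuity gives $-G(N)\subset E$.

Define $\ell$ by (4) with $z=x_0$. This is consistent, because the derivative depends linearly on $\lambda$. Convexity and $\lambda G(x_0)=0$ give $\lambda\ell\le\lambda G$. Since $\lambda G$ vanishes on the convex set $N$, so does $\lambda\ell$. Therefore $\lambda\ell$ is an affine minorant of $\lambda G$ that touches it at each $z\in N$. By (H2), it is the tangent at $z$, which is (4). ■

Define the linearized set
$$\widetilde M=\{y\in\operatorname{dom}f:\lambda\ell(y)\le0\text{ for all }\lambda\in\Lambda\}.$$
It is convex and contains $M$. Our primal condition is the following.

**(C7)** For every $x\in M^\circ$ and $y\in\widetilde M$, there is $s\in\,]0,1]$ with $x+s(y-x)\in M$.

Its sufficiency requires two more hypotheses.

**(H3)** $0\in\operatorname{ri}\ell(\operatorname{dom}f)$.

**(H4)** At least one of the following holds:

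* (a) there is $\kappa>0$ with $\operatorname{dist}(w,E)\le\kappa\operatorname{dist}(w,C)$ for all $w\in Y$;
* (b) $C^++E^\perp$ is closed, and $G$ is real-analytic along each segment of $\operatorname{dom}f$, endpoints included.

Hypothesis (H3) holds if $M$ contains a point $x$ of the quasi-relative interior [1] of $\operatorname{dom}f$, that is, a point for which the closed cone generated by $\operatorname{dom}f-x$ is a subspace. Indeed, the closed cone generated by $\ell(\operatorname{dom}f)$ is then a subspace too. In particular, (H3) holds when $\operatorname{dom}f$ is open.

A cone is *amenable* [19] if every face satisfies (a). Polyhedral, second-order and positive semidefinite cones are amenable, as are their products [19, 20]. A cone is *nice* if $C^++E^\perp$ is closed for every face $E$.

**Theorem 6.1** *Assume (H1) and (H2), and consider the statements:*

*(i) stable strong Lagrange duality holds for $(P)$;*

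*(ii) strong duality holds at every $x^*$ for which $\overline F+x^*$ attains its infimum;*

*(iii) condition (C7) holds.*

*Then (i) ⇒ (ii) ⇒ (iii). If (H3) and (H4) also hold, the three statements are equivalent.*

**Proof.** The implication (i) ⇒ (ii) is immediate.

**(ii) ⇒ (iii).** Suppose that (C7) fails for some $x\in M^\circ$ and $y\in\widetilde M$. By continuity and Lemma 6.1, there is an open ball $B\subset\Omega$ with centre $x$ and radius $r$ such that $-G(B\cap\operatorname{cl}M)\subset\operatorname{ri}E$.

The whole segment $]x,y]$ lies in $\widetilde M\setminus M$, so we may assume $\|y-x\|<r/2$. Since $G(y)\notin-C$, continuity gives $d=\operatorname{dist}(y,M)>0$.

We claim that
$$f(y)\ge\overline F(z)+\langle y-z,\xi\rangle\qquad\text{whenever }z\in B,\ \xi\in\partial\overline F(z).\tag{5}$$
Such a point $z$ minimizes $\overline F-\xi$, whose infimum equals that of $F-\xi$. By (ii), there is $\lambda\in C^+$ with
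$$f+\lambda G\ge\overline F(z)+\langle\,\cdot-z,\xi\rangle\quad\text{on }\operatorname{dom}f.\tag{6}$$
Choose $z_n\in M$ with $z_n\to z$ and $f(z_n)\to\overline F(z)$. Evaluating (6) at $z_n$ and passing to the limit gives $\lambda G(z)\ge0$. But $\lambda$ is nonnegative on $E$, and $-G(z)\in\operatorname{ri}E$. Hence $\lambda\in\Lambda$ and $\lambda G(z)=0$.

Next evaluate (6) at $(1-s)z_n+sy$, with $0<s<1$. Using the convexity of $f$ and letting $n\to\infty$, we obtain
$$(1-s)\overline F(z)+sf(y)+\lambda G(z+s(y-z))\ge\overline F(z)+s\langle y-z,\xi\rangle.$$
Subtract $\overline F(z)$, divide by $s$ and let $s\downarrow0$. By (4),
$$f(y)-\overline F(z)+\lambda\ell(y)\ge\langle y-z,\xi\rangle.$$
Since $\lambda\ell(y)\le0$, this proves (5).

We now contradict (5) by an argument of Brøndsted–Rockafellar type [5]. The affine minorant of $f$ gives $\gamma>0$ with $\overline F\ge-\gamma-\gamma\|\cdot-y\|$. For $k>\gamma+1$, the function $\psi_k=\overline F+k\|\cdot-y\|$ is proper, lsc and bounded below. Ekeland's principle [8] provides $z_k$ such that $\psi_k(z_k)\le\psi_k(x)$ and $z_k$ minimizes $\psi_k+\|\cdot-z_k\|$.

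The first property yields
$$(k-\gamma)\|z_k-y\|\le\gamma+\overline F(x)+k\|x-y\|.$$
So $\limsup_k\|z_k-y\|<r/2$, and $z_k\in B$ for large $k$. The second property and the subdifferential sum rule give $\xi_k\in\partial\overline F(z_k)$ with
$$\langle y-z_k,\xi_k\rangle\ge(k-1)\|y-z_k\|.$$
As $z_k\in\operatorname{cl}M$, inequality (5) implies $f(y)\ge-\gamma+(k-1-\gamma)d$ for all large $k$. This is impossible, because $f(y)$ is finite.

**(iii) ⇒ (i), under (H3) and (H4).** Fix $x^*$, and put $h=f+x^*$ and $v=\inf_Mh$. We may assume that $v$ is finite. Choose $x_0\in M^\circ$, and set
$$e=-G(x_0),\qquad\beta=h(x_0)-v\ge0.$$
Take $\rho>0$ such that $e+w\in E$ whenever $w\in Y$ and $\|w\|\le\rho$. Applying (C7) at $x_0$ and using $\ell=0$ on $M$, we find that
$$\ell=0\quad\text{on }\widetilde M.\tag{7}$$

*Step 1. Every $\mu\in Y\cap E^+$ has an extension, that is, some $\lambda\in C^+$ agreeing with $\mu$ on $Y$. In case (a), one can take $\|\lambda\|\le\kappa\|\mu\|$.*

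In case (a), for $w\in Y$ we have
$$-\mu w\le\|\mu\|\operatorname{dist}(w,E)\le\kappa\|\mu\|\operatorname{dist}(w,C).$$
The last expression is sublinear on $\mathbb R^m$, so the Hahn–Banach theorem gives the required $\lambda$.

In case (b), the closed cone $C^++E^\perp$ has dual cone $C\cap Y=E$. Hence it equals $E^+$, and the extension exists.

*Step 2. There is $\lambda_0\in C^+$ with $h+\lambda_0G\ge v$ on $\widetilde M$.*

We use a segment estimate in the manner of Robinson [24]. Let $y\in\widetilde M\setminus M$. By convexity and the continuity of $G$, the set $[x_0,y]\cap M$ is a closed segment $[x_0,z]$, where $z=(1-s)x_0+sy$ and $s<1$. Condition (C7), applied to the pair $(z,y)$, shows that $z\notin M^\circ$. Hence $s>0$ and $-G(z)\in E\setminus\operatorname{ri}E$.

Supporting $E$ at this point within $Y$, we obtain $\mu\in Y\cap E^+$ with $\mu G(z)=0$ and $\mu e=1$. The choice of $\rho$ gives $\|\mu\|\le1/\rho$. For any extension $\lambda$ of $\mu$, convexity yields
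$$0=\lambda G(z)\le-(1-s)+s\,\lambda G(y),\qquad v\le h(z)\le(1-s)(v+\beta)+s\,h(y).$$
Multiplying the first inequality by $\beta$ and adding the second, we get
$$h(y)+\beta\lambda G(y)\ge v.\tag{8}$$

In case (a), put $\Sigma=\{\sigma\in C^+:\|\sigma\|\le\kappa\beta/\rho\}$.

In case (b), put $\Sigma=\{\sigma\in Y\cap E^+:\|\sigma\|\le\beta/\rho\}$. Here (C7) shows that $G$ takes values in $Y$ on an initial part of each segment from $x_0$ to a point of $\widetilde M$. By analyticity, $G(\widetilde M)\subset Y$. So, on $\widetilde M$, the function $\sigma G$ is unchanged if $\sigma\in\Sigma$ is replaced by an extension.

In both cases $\Sigma$ is compact and convex. The function $h(y)+\sigma G(y)$ is convex in $y\in\widetilde M$ and affine in $\sigma\in\Sigma$. Using (8) for $y\notin M$, and $\sigma=0$ for $y\in M$, we have
$$\max_{\sigma\in\Sigma}\{h(y)+\sigma G(y)\}\ge v\qquad(y\in\widetilde M).$$
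Fan's minimax theorem [13] allows us to interchange this maximum with the infimum over $\widetilde M$. Thus a single $\sigma\in\Sigma$ works for all $y\in\widetilde M$. Take $\lambda_0=\sigma$ in case (a), and an extension of $\sigma$ in case (b).

*Step 3. Passage from $\widetilde M$ to $\operatorname{dom}f$.*

Let $V=\operatorname{span}\ell(\operatorname{dom}f)$. By (H3), $\ell(\operatorname{dom}f)$ is a neighbourhood of $0$ in $V$.

We claim that the orthogonal projection of $\Lambda$ onto $V$ is all of $V$. Otherwise this convex cone lies in a half-space of $V$, so some $w\in V\setminus\{0\}$ satisfies $\lambda w\le0$ for all $\lambda\in\Lambda$. A small positive multiple of $w$ equals $\ell(y)$ for some $y\in\operatorname{dom}f$. Then $y\in\widetilde M$ and $\ell(y)\ne0$, contrary to (7).

Consider the convex function
$$p(w)=\inf\{h(x)+\lambda_0G(x):x\in\operatorname{dom}f,\ \ell(x)=w\},\qquad w\in V.$$
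It is less than $+\infty$ near $0$, and $p(0)\ge v$ by Step 2. Hence it is subdifferentiable at $0$. By the claim, there is $\nu\in\Lambda$ with $p(w)+\nu w\ge v$ for all $w\in V$. Finally, Lemma 6.1 gives
$$h+(\lambda_0+\nu)G\ge h+\lambda_0G+\nu\ell\ge v\quad\text{on }\operatorname{dom}f.$$
Thus $\lambda_0+\nu\in C^+$ is the required multiplier. ■

If $f$ is lsc, then $\overline F=F$, and (ii) is the *stable total duality* of [4]. So, under (H1)–(H4) with $f$ lsc, multipliers for the solvable perturbed problems guarantee multipliers for all perturbed problems of finite value.

**Remark 6.1** Let $X=\Omega=\mathbb R^n$, $f=0$ and $G(x)=\mathcal Ax-b$. The cone of feasible directions of $C$ at any $e\in\operatorname{ri}E$ is $C+Y$, and $\Lambda^+=\operatorname{cl}(C+Y)$. Hence (C7) becomes
$$\operatorname{range}\mathcal A\cap\operatorname{cl}(C+Y)\subset C+Y.$$
Since $b\in\operatorname{range}\mathcal A+Y$, this is condition (1) of Pataki's Theorem 1 in [23]. Theorem 6.1 recovers its necessity for all cones and its sufficiency for nice cones.

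For the two most common cones, (C7) takes a simpler form.

**Corollary 6.1** *Assume (H1)–(H3).*

*(1) Let $C=\mathbb R^m_+$ and $G=(g_1,\dots,g_m)$. Let $I$ be the set of indices $i$ with $g_i=0$ on $M$, and let $\ell_i$ be the tangent of $g_i$ at any point of $M$. Stable strong duality holds if and only if*
$$M=\{x\in\operatorname{dom}f:\ g_j(x)\le0\ (j\notin I),\ \ \ell_i(x)\le0\ (i\in I)\}.$$

*(2) Let $C$ be a positive semidefinite cone. Choose an orthonormal basis in which a matrix of maximal rank in $-G(M)$ is $\operatorname{diag}(S,0)$ with $S\succ0$. Split $G$ into the corresponding blocks, and let $\ell_{22}$ be the tangent of $G_{22}$ at any point of $M$. Stable strong duality holds if and only if*
$$M=\{x\in\operatorname{dom}f:\ G_{11}(x)\preceq0,\ \ \ell_{22}(x)\preceq0\}.$$

**Proof.** Both cones are amenable, so it suffices to compare each equality with (C7). We treat (2); the proof of (1) is the same.

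Here $M^\circ=\{x\in M:G_{11}(x)\prec0\}$, and the right-hand side is $M'=\{x\in\widetilde M:G_{11}(x)\preceq0\}\supset M$. If $M'=M$, then (C7) follows from the continuity of $G_{11}$.

Conversely, let $y\in M'\setminus M$ and $x_0\in M^\circ$. The last point $z$ of $[x_0,y]$ in $M$ differs from $y$, so $G_{11}(z)\prec0$ by convexity. Then $z\in M^\circ$, and (C7) fails for the pair $(z,y)$. ■

We also obtain a primal counterpart of Theorem 4.1.

**Corollary 6.2** *Assume (H1)–(H4) with $\Omega=X$. Suppose that $G(\bar x)\in-\operatorname{int}C$ for some $\bar x\in X$, not necessarily in $\operatorname{dom}f$. Then stable strong Fenchel duality holds for $f$ and $A=G^{-1}(-C)$ if and only if (C7) holds.*

**Proof.** Slater's theorem for the system $G(x)\in-C$ gives $\operatorname{epi}\delta_A^*=\bigcup_{\lambda\in C^+}\operatorname{epi}(\lambda G)^*$. Since $\lambda G$ is continuous, $\operatorname{epi}(f+\lambda G)^*=\operatorname{epi}f^*+\operatorname{epi}(\lambda G)^*$; see [27, Theorem 2.8.7]. Hence $K_F=K_L$. Now apply (3) and Theorem 6.1. ■

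The last examples illustrate (C7) and the role of the hypotheses.

**Example 6.1** Let $X=\mathbb R$, and let $f$ be any real-valued convex function. The constraints $e^x-1\le0$ and $e^{-x}-1\le0$ violate Slater's condition, and (C5) fails by Remark 5.1. Their tangents at $0$ give $x\le0$ and $-x\le0$, which define the same feasible set. By Corollary 6.1, stable strong duality holds.

For the single constraint $(\max\{x,0\})^2\le0$, the requirement in (C7) is met at every $x<0$ but not at $x=0$. So, unlike in the affine case, testing one point of $M^\circ$ is not enough.

**Example 6.2** Hypothesis (H3) cannot be omitted. Take $f(x)=-\sqrt x$ on $\mathbb R_+$, $G(x)=x$ and $C=\mathbb R_+$. Then $M=\widetilde M=\{0\}$, so (C7) holds. Yet there is no multiplier at $x^*=0$.

Nor can (H4) be omitted. Let $E$ be a face of a cone $C$ such that $C^++E^\perp$ is not closed. Take $X=\operatorname{span}E$, $f=0$ and $G(x)=-x$. Then (C7) holds. However, some $\mu\in X\cap E^+$ has no extension in $C^+$, and strong duality fails at $x^*=\mu$.

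**Example 6.3** Completeness of $X$ is essential for the necessity of (C7). Let $X$ be the space of polynomials with the norm of $L^2[0,1]$, and let $q(t)=e^t$. Take $f=0$, $C=\mathbb R_+$ and $G(x)=\|\max\{q-x,0\}\|$.

The set $M=\{x\in X:x\ge q\}$ is closed in $X$ and dense in $\{x\in L^2:x\ge q\}$. Thus $G=\operatorname{dist}(\cdot,M)$, and $\lambda=\|x^*\|$ is a multiplier for every $x^*$.

Every $x\in M$ satisfies $x>q$ almost everywhere. By dominated convergence, $G$ has Gâteaux derivative zero at $x$. Hence $\widetilde M=X$ and $M^\circ=M$. Condition (C7) fails for the constant polynomials $x=q(1)$ and $y=0$.

We do not know whether the analyticity assumption in (H4)(b) can be removed.

## References

[1] Borwein, J.M., Lewis, A.S. (1992) Partially finite convex programming, Part I. Math. Program. 57: 15–48.

[2] Borwein, J.M., Wolkowicz, H. (1981) Regularizing the abstract convex program. J. Math. Anal. Appl. 83: 495–530.

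[3] Boţ, R.I. (2010) Conjugate Duality in Convex Optimization. Springer, Berlin.

[4] Boţ, R.I., Grad, S.-M., Wanka, G. (2008) On strong and total Lagrange duality for convex optimization problems. J. Math. Anal. Appl. 337: 1315–1325.

[5] Brøndsted, A., Rockafellar, R.T. (1965) On the subdifferentiability of convex functions. Proc. Amer. Math. Soc. 16: 605–611.

[6] Burachik, R.S., Jeyakumar, V., Wu, Z.-Y. (2006) Necessary and sufficient conditions for stable conjugate duality. Nonlinear Anal. 64: 1998–2006.

[7] Dinh, N., Goberna, M.A., López, M.A., Volle, M. (2021) Relaxed Lagrangian duality in convex infinite optimization: reducibility and strong duality. arXiv:2106.01662.

[8] Ekeland, I. (1974) On the variational principle. J. Math. Anal. Appl. 47: 324–353.

[9] Fajardo, M.D. (2015) Regularity conditions for strong duality in evenly convex optimization problems. An application to Fenchel duality. J. Convex Anal. 22: 711–731.

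[10] Fajardo, M.D., Vidal, J. (2016) Stable strong Fenchel and Lagrange duality for evenly convex optimization problems. Optimization 65: 1675–1691. Statement numbers refer to the preprint.

[11] Fajardo, M.D., Vidal, J. (2024) Lagrange duality on DC evenly convex optimization problems via a generalized conjugation scheme. arXiv:2403.11248.

[12] Fajardo, M.D., Vidal, J. (2025) On Fenchel c-conjugate dual problems for DC optimization: characterizing weak, strong and stable strong duality. arXiv:2501.08061.

[13] Fan, K. (1953) Minimax theorems. Proc. Nat. Acad. Sci. USA 39: 42–47.

[14] Fang, D.H., Li, C., Ng, K.F. (2009) Constraint qualifications for extended Farkas's lemmas and Lagrangian dualities in convex infinite programming. SIAM J. Optim. 20: 1311–1332.

[15] Fenchel, W. (1952) A remark on convex sets and polarity. Comm. Sém. Math. Univ. Lund, Tome Supplémentaire: 82–89.

[16] Goberna, M.A., Jornet, V., Rodríguez, M.M.L. (2003) On linear systems containing strict inequalities. Linear Algebra Appl. 360: 151–171.

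[17] Li, C., Fang, D., López, G., López, M.A. (2009) Stable and total Fenchel duality for convex optimization problems in locally convex spaces. SIAM J. Optim. 20: 1032–1051.

[18] Li, W. (1997) Abadie's constraint qualification, metric regularity, and error bounds for differentiable convex inequalities. SIAM J. Optim. 7: 966–978.

[19] Lourenço, B.F. (2021) Amenable cones: error bounds without constraint qualifications. Math. Program. 186: 1–48.

[20] Lourenço, B.F., Roshchina, V., Saunderson, J. (2022) Amenable cones are particularly nice. SIAM J. Optim. 32: 2347–2375.

[21] Mangasarian, O.L. (1988) A simple characterization of solution sets of convex programs. Oper. Res. Lett. 7: 21–26.

[22] Martínez-Legaz, J.E., Vicente-Pérez, J. (2011) The e-support function of an e-convex set and conjugacy for e-convex functions. J. Math. Anal. Appl. 376: 602–612.

[23] Pataki, G. (2017) Bad semidefinite programs: they all look the same. SIAM J. Optim. 27: 146–172.

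[24] Robinson, S.M. (1975) An application of error bounds for convex programming in a linear space. SIAM J. Control 13: 271–273.

[25] Rodríguez, M.M.L., Vicente-Pérez, J. (2011) On evenly convex functions. J. Convex Anal. 18: 721–736.

[26] Wolkowicz, H. (1980) Geometry of optimality conditions and constraint qualifications: the convex case. Math. Program. 19: 32–60.

[27] Zălinescu, C. (2002) Convex Analysis in General Vector Spaces. World Scientific, New Jersey.
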